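# On the optimization and generalization of implicit neural networks beyond kernel methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for training wide nonlinear implicit networks place them in the kernel regime, where they learn no more than a kernel method does. We prove that the implicit layer can give an exponential advantage over kernel methods. We consider a ReLU equilibrium network of polynomial width and train only its implicit layer, using stochastic gradient descent with exact implicit gradients and a normalized step. The layer starts from a sign-paired random matrix. Suppose its entries have a nonzero mean, as half-normal entries do. Then, on every data sequence, the residuals become uncorrelated with a large space of tests of the input and of the network's own output, at the optimal rate $n^{-1/2}$. Consequently, generalization is controlled by the complexity of an *equation* satisfied by the target, which can be far smaller than the complexity of the target. The same algorithm learns ratios, single-index models with unknown link, and large-margin classifiers with Massart noise, under arbitrary input distributions. With centered entries, the network has the same initial function and tangent kernel, but it remains a kernel method. It then needs exponentially many samples for a task that the first network learns from polynomially many.

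## 1 Introduction

An implicit network defines its features as a solution of an equilibrium equation (Bai et al., 2019). Gao and Gao (2022) asked what the implicit layer itself contributes to learning. To isolate it, they froze the input and output layers. Their analysis couples the trained network to a kernel machine and obtains a kernel generalization bound.

Related work gives the same picture. Convergence proofs keep the layer contractive and a Gram matrix close to its initial value (Gao et al., 2022; Ling et al., 2023; Truong, 2023). Feng and Kolter (2023) computed the limiting tangent kernel. Ling et al. (2024) showed that, on high-dimensional Gaussian mixtures, shallow explicit networks reproduce the kernels of equilibrium models. Wu et al. (2024) proved advantages in expressivity, but their training analysis concerns diagonal linear models. Explicit networks are known to learn beyond kernels (for example, Allen-Zhu and Li, 2019; Daniely, 2026). We know of no such result for a nonlinear equilibrium network trained by implicit differentiation.

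Our starting point is the half-normal initialization proposed by Gao and Gao. Once its signs are balanced, the mean of the matrix feeds the scalar output back to every neuron. The weights barely move during training, but what they encode is then an equation for the output. We show that gradient steps on this equation carry out a form of *defensive forecasting*.

That method, and its guarantee against tests in a reproducing kernel Hilbert space, are due to Vovk et al. (2005) and Vovk (2007). See also Kakade and Foster (2004), Dwork et al. (2025), and Farina and Perdomo (2026). The guarantee is a form of multicalibration (Hébert-Johnson et al., 2018). Błasiok et al. (2024) proved multicalibration for global loss minimizers among networks of most sizes, and asked whether stochastic gradient descent achieves it. We obtain it for implicit networks and a kernel class of tests.

Output feedback is classical in recurrent networks (Sussillo and Abbott, 2009). Liu et al. (2020) observed that a bottleneck can prevent the tangent kernel from being constant. What is new here is a global learning guarantee for the finite equilibrium network, with no contraction assumption.

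**Main contribution.**

- We prove that equilibria exist throughout training and that the residuals pass all tests in a Sobolev-type space at rate $n^{-1/2}$ (Theorem 3.1). No condition is placed on the data beyond boundedness.
- We bound the excess risk by the norm of any monotone equation that the target satisfies (Theorem 4.1), and derive distribution-free guarantees for several problems (Corollary 4.2).
- We show that the mean of the initialization decides whether the network is a kernel method, with an exponential gap in sample complexity (Theorem 5.1). On the separating task, training moves the gain of the feedback loop from zero to nearly one (Proposition 5.2).

## 2 Preliminaries of implicit networks

**Notation.** We write $\sigma(u)=\max\{u,0\}$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The two halves of $z\in\mathbb R^{2m}$ are $z^+$ and $z^-$, and $\bar z=z/\sqrt m$. Positive constants $c,C$ are absolute, while $K$ may depend on the parameters $\gamma_0,\mu$ below. All three may change between lines.

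Inputs lie on the sphere $\mathbb S^{d-1}$ and labels lie in $[-1,1]$. The network has $2m$ neurons:

$$
z=\sigma(\gamma Az+\phi(x)),\qquad \phi(x)=\sigma(W^Tx)+\beta,\qquad f=\frac{b^Tz}{\sqrt m},\qquad \gamma=\frac{\gamma_0}{\sqrt m}.\tag{1}
$$

This is the model of Gao and Gao with a bias $\beta$. We fix $\gamma_0\in(0,\gamma_*]$, where $\gamma_*$ is a sufficiently small absolute constant.

Neurons $j$ and $m+j$ share the input weight $w_j\sim\mathcal N(0,I_d)$ and the bias $\beta_j\sim\mathrm{Unif}[-1,2]$. The other parameters start at

$$
b=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix},\qquad A_1=\begin{pmatrix}M&-M\\M&-M\end{pmatrix}.\tag{2}
$$

The entries of $M$ are i.i.d., with mean $\mu$ and $\mathbb E e^{M_{ij}^2/4}\le2$. All draws are independent. Standard normal and half-normal entries both qualify. Pairing is a common way to make the initial output zero (Chizat et al., 2019). For $M\ge0$, (2) is the balanced excitatory–inhibitory matrix of Murphy and Miller (2009).

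Exchanging the halves of $z$ changes $(M,f)$ to $(-M,-f)$, so we assume $\mu\ge0$. Put $\rho=\gamma_0\mu$. By Jensen's inequality, $\rho\le2\gamma_0$.

Equation (1) may have several solutions. A *gate matrix* of a solution $z$ is a diagonal $0/1$ matrix $D$ with $z=D(\gamma Az+\phi(x))$. We call $(z,D)$ *regular* if $Q=I-\gamma DA$ has positive determinant. Every linearly stable equilibrium is regular. The implicit gradient is

$$
\nabla f=\gamma\,DQ^{-T}\bar b\,z^T.\tag{3}
$$

It is the ordinary derivative in $A$ whenever no pre-activation vanishes.

A *solver* is any measurable rule, possibly using fresh randomness, that maps $(A,x)$ to a regular equilibrium when one exists. At step $t=1,\dots,n$, we apply the solver to $(A_t,x_t)$, obtain the output $f_t$, and set

$$
A_{t+1}=A_t-\frac{1}{\sqrt n\,\|\nabla f_t\|_F}\,(f_t-y_t)\nabla f_t.\tag{4}
$$

This is a gradient step on $\frac12(f_t-y_t)^2$ with a normalized step size. There is no projection or regularization, and $W,\beta,b$ stay fixed.

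Let $\mathcal H$ be the Hilbert space of the kernel $k_*(x,x')=\mathbb E[\sigma(w^Tx)\sigma(w^Tx')]$. Its elements are the functions $g(x)=\mathbb E[\alpha(w)\sigma(w^Tx)]$, and $\|g\|_{\mathcal H}$ is the least $L^2$ norm of such an $\alpha$. We will use

$$
|g(x)|\le\|g\|_{\mathcal H},\qquad \|1\|_{\mathcal H}\le\sqrt{2\pi},\qquad \|x\mapsto v^Tx\|_{\mathcal H}\le2\|v\|.
$$

The last bound follows from $\alpha(w)=2v^Tw$.

When $\mu>0$, let $J=[-1/\rho,1/\rho]$. A *test* is a function $h:\mathbb S^{d-1}\times J\to\mathbb R$ such that $s\mapsto h(\cdot,s)$ is absolutely continuous in $\mathcal H$ and

$$
\|h\|_*^2:=\|h(\cdot,0)\|_{\mathcal H}^2+\int_J\|\partial_sh(\cdot,s)\|_{\mathcal H}^2\,ds<\infty.
$$

For example, $g(x)\psi(s)$ is a test whenever $g\in\mathcal H$ and $\psi$ is Lipschitz.

## 3 Optimization

The mean of $M$ contributes $\rho f\mathbf 1$ to the pre-activations. The corresponding part of $\gamma A_1$ has norm $2\rho\sqrt m$, so the usual contraction argument does not apply. Even the existence of equilibria during training has to be proved.

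**Theorem 3.1.** *Let $\mu>0$, $\delta\in(0,1)$ and $m\ge Kn^3d^3/\delta^2$. With probability at least $1-\delta$ over the initialization, the following statements hold for every solver and every sequence $(x_t,y_t)_{t\le n}$.*

- *For every $t\le n+1$ and every input, the network with matrix $A_t$ has a regular equilibrium, and all its equilibria have output in $J$. Every update (4) is defined.*
- *$\|A_t-A_1\|_F\le K$ for every $t\le n+1$.*
- *Every test $h$ satisfies*

$$
\left|\frac1n\sum_{t=1}^n(y_t-f_t)\,h(x_t,f_t)\right|\le\frac{K\|h\|_*}{\sqrt n}.\tag{5}
$$

No online predictor has a better dimension-free rate. To see this, take orthonormal inputs and choose $y_t=\pm1$ with $y_tf_t\le0$. Let $v$ be the unit vector along $\sum_t(y_t-f_t)x_t$. For $h=v^Tx$, the left side of (5) is at least $n^{-1/2}$.

The theorem also bounds the training loss. Suppose the sequence cycles through a fixed training set, and $g\in\mathcal H$ interpolates its labels. The test $h=g(x)-s$ gives

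$$
\frac1n\sum_t(y_t-f_t)^2\le \frac{K(1+\|g\|_{\mathcal H})}{\sqrt n}.
$$

### 3.1 Proof sketch of Theorem 3.1

We first cut the feedback loop. Put $\Delta=\gamma_0(A-A_1)$ and $\tilde M=M-\mu\mathbf 1\mathbf 1^T$. Then

$$
\gamma A=\rho\mathbf 1\bar b^T+N,\qquad N=\gamma\begin{pmatrix}\tilde M&-\tilde M\\\tilde M&-\tilde M\end{pmatrix}+\frac{\Delta}{\sqrt m}.\tag{6}
$$

For fixed $A$ and $x$, replace $\rho f$ by a free variable $\tau$ and define

$$
z(\tau)=\sigma\big(Nz(\tau)+\phi(x)+\tau\mathbf 1\big),\qquad F(\tau)=\bar b^Tz(\tau).\tag{7}
$$

The next three lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$, which depends only on the initialization (Lemma A.4). For a radius $R\ge1$, their errors are measured by

$$
\xi=\frac{Cd^{3/2}}{\delta\sqrt m},\qquad \zeta=\sqrt\xi+(R^2/m)^{1/6}.
$$

With an absolute constant $C_1$ fixed in Appendix B, we assume

$$
\|\Delta\|_F\le R,\qquad 2C_1\rho R\le1,\qquad \zeta\le c.\tag{8}
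$$

The first two lemmas allow $\rho=0$.

**Lemma 3.2.** *Under (8), equation (7) has a unique solution for every $\tau$. The equilibria of (1) are the vectors $z(\tau)$ with $\rho F(\tau)=\tau$. Such roots exist, and all lie in $(-1,1)$. The smallest root, the largest root and the root found by bisection each admit a gate matrix that makes them regular.*

With the loop cut, the network is nearly linear in $\Delta$. Set $a_j(x,\tau)=\sigma(w_j^Tx)+\beta_j+\tau$ and $\iota_j=1\{a_j>0\}$ for $j\le m$, and define

$$
\Psi(x,\tau)=\frac1m\begin{pmatrix}\iota\\-\iota\end{pmatrix}\begin{pmatrix}\sigma(a)\\\sigma(a)\end{pmatrix}^{T},\qquad \kappa(\tau)=2\sqrt{\mathbb P(a_1>0)\,\mathbb E\sigma(a_1)^2}.
$$

The function $\kappa$ does not depend on $x$. On $[-1,1]$ it is $C$-Lipschitz and lies between $c$ and $C$, because $\beta_1$ has a bounded density and $a_1\ge\beta_1-1$.

**Lemma 3.3.** *Under (8), for all $x$ and all $|\tau|\le1$,*

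$$
|F(\tau)|\le CR,\qquad |F(\tau)-\langle\Psi(x,\tau),\Delta\rangle|\le CR\zeta.
$$

*At every regular equilibrium, $\nabla f\ne0$ and*

$$
\left\|\frac{\nabla f}{\|\nabla f\|_F}-\frac{\Psi(x,\rho f)}{\kappa(\rho f)}\right\|_F\le C\zeta.
$$

The gradient can be arbitrarily large near a bifurcation. The lemma shows that its direction is still determined, up to a small error, by $x$ and $f$. These directions detect every test.

**Lemma 3.4.** *Let $\rho>0$ and $\xi\le1$. For every test $h$, points $(x_i,s_i)\in\mathbb S^{d-1}\times J$ and real numbers $c_i$,*

$$
\Big|\sum_ic_ih(x_i,s_i)\Big|\le\frac{C\|h\|_*}{\sqrt\rho}\Big(\Big\|\sum_ic_i\Psi(x_i,\rho s_i)\Big\|_F+\sqrt\xi\sum_i|c_i|\Big).
$$

By Lemma 3.3, $\Delta_{t+1}$ is close to $\sum_{i\le t}c_i\Psi(x_i,\rho f_i)$, where $c_i$ is a positive multiple of $y_i-f_i$. A bound on $\Delta_{n+1}$ therefore gives (5).

The equilibrium equation supplies this bound. It makes the first-order increment of $\|\Delta_i\|_F^2$ close to $2c_if_i$, which is at most $2c_i\operatorname{clip}(f_i)$. Since $\operatorname{clip}$ is itself a test, these increments sum to $O(\rho^{-1/2}\|\Delta_{t+1}\|_F)$. They can move the weights a distance of order $\rho^{-1/2}$, while equilibria persist up to a distance of order $\rho^{-1}$. Appendix E gives the full induction.

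## 4 Generalization

Now let the examples be i.i.d., and put $f^*(x)=\mathbb E[y\mid x]$. We predict with a random iterate: $T$ is uniform on $\{1,\dots,n\}$, and $\hat f=\hat f(x)$ is the solver's output for $(A_T,x)$. Expectations cover the sample, $T$, the solver and a fresh pair $(x,y)$. The initialization is fixed in $\mathcal E$.

**Theorem 4.1.** *In the setting of Theorem 3.1, for every data distribution and every test $h$,*

$$
\big|\mathbb E[(y-\hat f)\,h(x,\hat f)]\big|\le K\|h\|_*/\sqrt n.\tag{9}
$$

*Suppose also that a test $G$ satisfies, for almost every $x$ and all $s\in J$,*

$$
G(x,s)\,(s-f^*(x))\ge(s-f^*(x))^2-\varepsilon.\tag{10}
$$

*Then*

$$
\mathbb E(\hat f-f^*(x))^2\le\varepsilon+K\|G\|_*/\sqrt n.\tag{11}
$$

Condition (10) holds with $\varepsilon=0$ when $G(x,f^*(x))=0$ and $\partial_sG\ge1$. Thus it is enough that the target solve a simple monotone equation. The algorithm does not know this equation.

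The explicit equation $G=s-f^*(x)$ gives the familiar kernel bound $K(1+\|f^*\|_{\mathcal H})/\sqrt n$. Other tests give much more.

**Corollary 4.2.** *Let $B\ge1$, and let $g,g_1,g_2\in\mathcal H$ have norm at most $B$. The distribution of $x$ is arbitrary.*

1. *Ratios. If $f^*=g_1/g_2$ and $g_2\ge1$ almost surely, then $\mathbb E(\hat f-f^*)^2\le KBn^{-1/2}$.*
2. *Unknown link. If $f^*=u\circ g$, where $u:\mathbb R\to[-1,1]$ is nondecreasing and $1$-Lipschitz, then $\mathbb E(\hat f-f^*)^2\le KBn^{-1/3}$.*
3. *Massart noise. Suppose $y=\pm1$, $|g(x)|\ge1$ and $\mathbb P(y\ne\operatorname{sign}g(x)\mid x)\le\nu<1/2$ almost surely. Then*
$$\mathbb P(y\ne\operatorname{sign}\hat f)\le\nu+\frac{K\sqrt B\,n^{-1/4}}{1-2\nu}.$$
4. *All convex losses. Let $y=\pm1$ have any conditional law, and let $\ell(\cdot,\pm1)$ be convex and $1$-Lipschitz. Extend $\ell$ affinely in its second argument, and let $\pi(v)$ minimize $\ell(\cdot,v)$ on $[-B,B]$. Let $\tilde f$ be the unbiased random rounding of $\operatorname{clip}(\hat f)$ to an adjacent multiple of $1/\lceil n^{1/4}\rceil$. Then*
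$$\mathbb E\,\ell(\pi(\tilde f),y)\le\mathbb E\,\ell(g(x),y)+KBn^{-1/4}.$$

Dedicated algorithms are known for the last three problems (Kalai and Sastry, 2009; Diakonikolas et al., 2019; Gopalan et al., 2022), and we do not claim better rates. Here they are all solved by the one square-loss update (4). The connection between calibration and unknown links appears in Gollakota et al. (2023). Our proof of part 4 follows Gopalan et al.

Approximate uniqueness of the output follows as well. Let the solver choose the smallest or largest root by a fair coin. Then (11) gives

$$
\mathbb E\max_{\text{equilibria}}(f-f^*(x))^2\le2\varepsilon+2K\|G\|_*/\sqrt n.
$$

### 4.1 Proof of Theorem 4.1

The matrix $A_t$ is independent of $(x_t,y_t)$. Hence $(x_T,y_T,f_T)$ has the law of $(x,y,\hat f)$, and taking expectations in (5) proves (9).

Given $x$, the prediction $\hat f$ is independent of $y$. We may therefore replace $y$ by $f^*(x)$ in (9). Taking $h=G$ and using (10) proves (11). ∎

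## 5 Discussion on initialization

Signs are needed in (2). Suppose all entries of $A$ are half-normal and $\phi\ge0$ is nonzero, as in Section 5.1 of Gao and Gao (2022). An equilibrium would satisfy $z=\gamma Az+\phi$ with $z\ge0$. At large width, every column sum of $\gamma A$ exceeds one with high probability. Summing the coordinates then gives $\mathbf 1^Tz>\mathbf 1^Tz$, so no equilibrium exists.

Under (2), the initial equilibrium has equal halves. It is therefore $z=\sigma(\phi(x))$, with output zero. Away from vanishing pre-activations, $b^TDA_1=0$, and (3) becomes $\nabla f=\gamma_0\Psi(x,0)$. **Neither the initial function nor the initial tangent kernel depends on $M$.** Nevertheless, the mean of $M$ changes what can be learned.

### 5.1 An exponential gap between $\mu>0$ and $\mu=0$

Let $d$ be odd and let $x$ be uniform on $\{\pm d^{-1/2}\}^d$. For $\theta\in\{\pm1\}^d$, consider regression with labels $y=f_\theta(x)=\operatorname{sign}(\theta^Tx)$.

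By a *kernel method* we mean a rule whose predictor lies in the span of $k(x_1,\cdot),\dots,k(x_n,\cdot)$, for some kernel $k$ chosen independently of $\theta$. This includes ridge regression and gradient descent with the tangent kernel of a network of any depth.

**Theorem 5.1.** *Let $m\ge Kn^7d^3/\delta^2$, fix an initialization in $\mathcal E$, and train by (4).*

1. *If $\mu>0$, then $\mathbb E(\hat f-f_\theta)^2\le Kd\,n^{-1/3}$ for every $\theta$.*
2. *Suppose $\mu=0$ and $n\le\frac12\binom dq$ for an integer $1\le q\le d/4$. Then $\mathbb E(\hat f-f_\theta)^2\ge c/\sqrt q$ for some $\theta$. The same lower bound holds for every kernel method.*

Take $q=\lfloor d/4\rfloor$. Reaching risk $c/\sqrt d$ for all $\theta$ requires $2^{\Omega(d)}$ samples when $M$ is Gaussian. Replacing the entries of $M$ by their absolute values makes $O(d^{9/2})$ samples enough.

This is a separation for regression. Thresholding a linear predictor also solves this particular task, but the network is given no output nonlinearity.

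### 5.2 The feedback loop becomes critical

Let $\Lambda(x)=\frac12[F(\rho)-F(-\rho)]$. This is the average slope of the loop map $\tau\mapsto\rho F(\tau)$ as the fed-back output ranges over $[-1,1]$. At initialization, $F\equiv0$ and so $\Lambda=0$.

**Proposition 5.2.** *In part 1 of Theorem 5.1, the network with matrix $A_T$ satisfies*

$$
\mathbb E|\Lambda(x)-1|\le K\big(d^{-1/4}+(dn^{-1/3})^{1/4}\big).
$$

Thus, for large $d$ and $n\gg d^3$, the trained loop has no contraction factor bounded away from one on typical inputs. The forward pass of equilibrium models is known to become less stable during training (Bai et al., 2021). In our example, small weight changes can fit the target only by bringing the loop close to that point.

## 6 Conclusion

Training the implicit layer alone can beat every kernel method exponentially, although its weights move only a bounded distance. The relevant measure of complexity is the norm of an equation for the target.

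Our proofs cover scalar outputs, the paired initialization (2), the normalized step (4) and a random iterate. They give existence of equilibria but not exact uniqueness. Unnormalized gradient flow and exact gradients with vector outputs remain open.

## References

- Z. Allen-Zhu and Y. Li. What can ResNet learn efficiently, going beyond kernels? *NeurIPS*, 2019.
- S. Bai, J. Z. Kolter and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.
- S. Bai, V. Koltun and J. Z. Kolter. Stabilizing equilibrium models by Jacobian regularization. *ICML*, 2021.
- J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
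- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- C. Dwork, C. Hays, N. Immorlica, J. C. Perdomo and P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. *COLT*, 2025.
- G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.
- Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062, 2023.
- T. Gao and H. Gao. On the optimization and generalization of overparameterized implicit neural networks. arXiv:2209.15562, 2022.
- T. Gao, H. Liu, J. Liu, H. Rajan and H. Gao. A global convergence theory for deep ReLU implicit networks via over-parameterization. *ICLR*, 2022.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
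- A. Gollakota, P. Gopalan, A. Klivans and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.
- P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- A. T. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. *COLT*, 2009.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- Z. Ling, X. Xie, Q. Wang, Z. Zhang and Z. Lin. Global convergence of over-parameterized deep equilibrium models. *AISTATS*, 2023.
- Z. Ling, L. Li, Z. Feng, Y. Zhang, F. Zhou, R. C. Qiu and Z. Liao. Deep equilibrium models are almost equivalent to not-so-deep explicit models for high-dimensional Gaussian mixtures. *ICML*, 2024.
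- C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.
- B. Murphy and K. Miller. Balanced amplification: A new mechanism of selective amplification of neural activity patterns. *Neuron*, 2009.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- D. Sussillo and L. F. Abbott. Generating coherent patterns of activity from chaotic neural networks. *Neuron*, 2009.
- L. V. Truong. Global convergence rate of deep equilibrium models with general activations. arXiv:2302.05797, 2023.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- V. Vovk. Non-asymptotic calibration and resolution. *Theoretical Computer Science*, 2007.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
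- Z. Wu, Y. Zhang, C. Fang and Z. Lin. Separation and bias of deep equilibrium models on expressivity and learning dynamics. *NeurIPS*, 2024.

## A Auxiliary lemmas

**Lemma A.1** (Vershynin, 2018, Theorem 4.4.5). *Let a matrix have at most $m$ rows and at most $m$ columns. Suppose its entries are independent and centered, with sub-Gaussian norms bounded by an absolute constant. With probability at least $1-2e^{-m}$, its norm is at most $C_0\sqrt m$, where $C_0$ is absolute.*

**Lemma A.2** (Goldberg and Jerrum, 1995, combined with van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *Let $u_p(\omega)$ be functions indexed by $p$ in a subset of $\mathbb R^q$, with $|u_p|\le U$. Suppose the relation $u_p(\omega)>r$ is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in $(p,\omega,r)$. Then, for i.i.d. $\omega_j$,*

$$
\mathbb E\sup_p\Big|\frac1m\sum_{j\le m}u_p(\omega_j)-\mathbb Eu_p\Big|\le C\|U\|_{L^2}\sqrt{q/m}.
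$$

**Lemma A.3** (O'Donnell, 2014, Section 5.3). *For odd $j\le d$, with $d$ odd, the sum $\mathbf W_j$ of the squared degree-$j$ Fourier coefficients of majority on $d$ bits satisfies*

$$
\mathbf W_j\ge\frac4{\pi j2^j}\binom{j-1}{(j-1)/2}\ge cj^{-3/2}.
$$

For $p,p'\in\mathcal I=\mathbb S^{d-1}\times[-1,1]$, define

$$
k_0(p,p')=\mathbb P\big(a_1(p)>0,\ a_1(p')>0\big),\qquad k_1(p,p')=\mathbb E\big[\sigma(a_1(p))\sigma(a_1(p'))\big].
$$

Both are bounded by $C$. Let $\hat k_0,\hat k_1$ be the corresponding averages over $j\le m$.

**Lemma A.4.** *Let $m\ge\max\{d,\log(8/\delta)\}$. The following event $\mathcal E$ has probability at least $1-\delta$:*

1. *$\|\tilde M\|\le C_0\sqrt m$ and $\|[w_1,\dots,w_m]\|\le C_0\sqrt m$;*
2. *$|\hat k_i-k_i|\le\xi$ on $\mathcal I^2$ for $i=0,1$;*
3. *$\#\{j:|a_j(p)|\le r\}\le m(r+\xi)$ for all $p\in\mathcal I$ and $r\ge0$.*

*Proof.* By Lemma A.1, item 1 fails with probability at most $4e^{-m}\le\delta/2$. The three families averaged in items 2 and 3 satisfy Lemma A.2 with $q=O(d)$ and $U=(\|w\|+3)^2$. Here $\|U\|_{L^2}\le Cd$. Apply Markov's inequality, and note that $\mathbb P(|a_1(p)|\le r)\le2r/3$. ∎

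On $\mathcal E$, we therefore have

$$
\langle\Psi(p),\Psi(p')\rangle=4\hat k_0\hat k_1(p,p')=4k_0k_1(p,p')+O(\xi).\tag{12}
$$

Here and below, $O(\cdot)$ hides only absolute constants.

## B Proof of Lemma 3.2

By (6) and (8), $\|N\|\le2\gamma_0C_0+R/\sqrt m\le1/2$. Thus (7) is a contraction, and its solution satisfies $\|z(\tau)\|\le2\|\phi(x)+\tau\mathbf 1\|$. With $C_1=3(C_0+3)$, this gives

$$
\|\bar z(\tau)\|\le C_1\max\{1,|\tau|\}.
$$

Let $e=Nz(\tau)$. The block matrix in (6) contributes equally to $e^+$ and $e^-$. Since $\sigma$ is $1$-Lipschitz,

$$
|F(\tau)|\le\|z^+-z^-\|\le\|e^+-e^-\|\le\sqrt2\|\Delta\bar z\|\le\sqrt2C_1R\max\{1,|\tau|\}.\tag{13}
$$

The correspondence between equilibria and roots follows directly from (6). By (8) and (13), $|\rho F(\tau)|<\max\{1,|\tau|\}$. Hence all roots lie in $(-1,1)$. The continuous function $\rho F(\tau)-\tau$ is positive at $-1$ and negative at $1$, so a root exists.

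For a diagonal $0/1$ matrix $D$, consider the set of $\tau$ at which $D$ is a gate matrix for (7). On this set,

$$
z(\tau)=(I-DN)^{-1}D(\phi(x)+\tau\mathbf 1).
$$

The set is cut out by weak sign conditions on affine functions of $\tau$, so it is a closed interval. These finitely many intervals cover $\mathbb R$. On the interval of $D$, the slope of $\rho F$ is

$$
\lambda=\rho\,\bar b^T(I-DN)^{-1}D\mathbf 1.
$$

Since $Q=I-DN-\rho D\mathbf 1\bar b^T$, we have

$$
\det Q=(1-\lambda)\det(I-DN),\qquad \bar b^T(I-DN)^{-1}Q=(1-\lambda)\bar b^T.\tag{14}
$$

Also $\det(I-DN)>0$, because $\|DN\|<1$. Regularity is therefore equivalent to $\lambda<1$.

Suppose a root is the limit, from the left, of points where $\rho F(\tau)>\tau$. One interval contains infinitely many of these points, and hence contains the root. Its slope satisfies $\lambda<1$. This applies to the smallest root. It also applies to the limit of bisection, if we keep $\rho F(\tau)>\tau$ at the left endpoint and $\rho F(\tau)\le\tau$ at the right endpoint. The largest root is treated symmetrically. ∎

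## C Proof of Lemma 3.3

Fix $|\tau|\le1$ and write $z=z(\tau)$. By (13), $|F(\tau)|\le CR$ and

$$
\|e\|\le\sqrt2\gamma_0C_0\|z^+-z^-\|+R\|\bar z\|\le CR.
$$

We count sign changes, as in Du et al. (2019). Let $S=\{j\le m:|a_j|\le|e_j^+|+|e_j^-|\}$. For every $r>0$, Lemma A.4 gives

$$
|S|/m\le r+\xi+CR^2/(mr^2).
$$

Taking $r=(R^2/m)^{1/3}$ yields $\sqrt{|S|/m}\le C\zeta$.

Put $D_0=\operatorname{diag}(\iota,\iota)$ and $z_0=(\sigma(a),\sigma(a))$, so that $\Psi=D_0\bar b\,\bar z_0^T$. Any gate matrix $D$ of $z$ agrees with $D_0$ on the pairs outside $S$. Since $R/\sqrt m\le\zeta$,

$$
\|(D-D_0)\bar b\|\le C\zeta,\qquad \|\bar z-\bar z_0\|\le\|e\|/\sqrt m\le C\zeta.\tag{15}
$$

For $j\notin S$, we have $z_j^+-z_j^-=\iota_j(e_j^+-e_j^-)$. For $j\in S$, the two sides differ by at most $|e_j^+-e_j^-|$. Cauchy–Schwarz and (15) now give

$$
F(\tau)=\frac{\iota^T(e^+-e^-)}{\sqrt m}+O(R\zeta)=(D_0\bar b)^T\Delta\bar z+O(R\zeta)=\langle\Psi,\Delta\rangle+O(R\zeta).
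$$

At a regular equilibrium, (3) and (14) give

$$
\nabla f=\frac{\gamma_0}{1-\lambda}\,v\bar z^T,\qquad v=D(I-N^TD)^{-1}\bar b,\qquad 1-\lambda>0.
$$

The transpose of the block matrix in (6) annihilates $D_0\bar b$, because the halves of this vector are opposite. Consequently,

$$
\|v-D\bar b\|\le2\|N^TD\bar b\|\le\|(D-D_0)\bar b\|+2\sqrt2R/\sqrt m\le C\zeta.
$$

With (15), this shows $\|v\bar z^T-\Psi\|_F\le C\zeta$. By (12), $\|\Psi\|_F=\kappa(\tau)+O(\xi)$. Since $\kappa\ge c$ and $\zeta$ is small, $v\bar z^T\ne0$, and normalizing proves the claim. ∎

## D Proof of Lemma 3.4

Write $(w,\beta,a)$ for $(w_1,\beta_1,a_1)$, and $L^2$ for the square-integrable functions of $(w,\beta)$. Let $\mathcal W$ be the Sobolev space on $[-1,1]$ with norm $\|\psi\|^2=\psi(0)^2+\int(\psi')^2$. We construct linear maps $U_0:\mathcal W\to L^2$ and $U_1:\mathcal H\to L^2$, of norm at most $C$, such that on $\mathcal I$

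$$
\mathbb E\big[U_0\psi\cdot1\{a(x,\tau)>0\}\big]=\psi(\tau),\qquad \mathbb E\big[U_1g\cdot\sigma(a(x,\tau))\big]=g(x).\tag{16}
$$

**The map $U_0$.** Let $Z\sim\mathcal N(0,1)$. For $u\in L^2[-1,1]$, extended by zero, put $Pu(\tau)=\mathbb E\,u(\tau+\sigma(Z))$ on $[-1,1]$. Then $\|P\|\le1$. For every real $r$,

$$
\mathbb E\cos(r\sigma(Z))=\tfrac12+\tfrac12e^{-r^2/2}\ge\tfrac12.
$$

Plancherel's identity gives $\langle Pu,u\rangle\ge\frac12\|u\|^2$. By the Lax–Milgram theorem, $P$ is invertible and $\|P^{-1}\|\le2$.

Take $u=P^{-1}\psi'$. Since $\beta$ has density $1/3$,

$$
\psi_1(\tau):=\mathbb E\big[3u(-\beta)1\{a>0\}\big]=\mathbb E\int_{-\infty}^{\tau+\sigma(Z)}u.
$$

Its derivative on $[-1,1]$ is $Pu=\psi'$. Thus $\psi-\psi_1$ is a constant $c_\psi$, with $|c_\psi|\le C\|\psi\|$. As $\beta>1$ implies $a>0$, we may take

$$
U_0\psi=3u(-\beta)+3c_\psi1\{\beta>1\}.
$$

**The map $U_1$.** Let $\alpha$ be the least-norm representative of $g$, and let $\alpha_0=\mathbb E\alpha$. Set

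$$
U_1g=3\cdot1\{\beta>1\}\Big(\alpha(w)-\alpha_0+\frac{12\alpha_0}{\sqrt{2\pi}}\big(\beta-\tfrac32\big)\Big).
$$

Conditionally on $\beta>1$, we have $\sigma(a)=\sigma(w^Tx)+\beta+\tau$, the bracket has mean zero, and $\beta$ has variance $1/12$. Also $\mathbb E\sigma(w^Tx)=1/\sqrt{2\pi}$. The second expectation in (16) is therefore

$$
\big(g(x)-\alpha_0/\sqrt{2\pi}\big)+\alpha_0/\sqrt{2\pi}=g(x).
$$

**Products.** The function $\tilde h(x,\tau)=h(x,\tau/\rho)$ lies in $\mathcal W\otimes\mathcal H$, with norm at most $\|h\|_*/\sqrt\rho$. By (16), linearity and continuity,

$$
\tilde h(p)=\big\langle(U_0\otimes U_1)\tilde h,\ 1\{a(p)>0\}\otimes\sigma(a(p))\big\rangle_{L^2\otimes L^2}.
$$

For $p_i=(x_i,\rho s_i)$, Cauchy–Schwarz gives

$$
\Big|\sum_ic_i\tilde h(p_i)\Big|\le\frac{C\|h\|_*}{\sqrt\rho}\Big(\sum_{i,j}c_ic_j\,k_0k_1(p_i,p_j)\Big)^{1/2}.
$$

Substituting (12) finishes the proof. ∎

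## E Proof of Theorem 3.1

Take $R=1/(2C_1\rho)$, which is at least one for small $\gamma_*$. By enlarging the constant in the width assumption, we can make $\zeta\sqrt n$ as small as we wish. In particular, we may assume

$$
\zeta\le c,\qquad R\zeta\sqrt n\,\gamma_0/\rho\le1.\tag{17}
$$

We prove $\|\Delta_t\|_F\le R$ by induction, starting from $\Delta_1=0$. Assume it holds through time $t\le n$. By Lemmas 3.2 and 3.3, the first $t$ updates are defined and $f_i\in J$. Thus $|y_i-f_i|\le2/\rho$. Put

$$
c_i=\frac{\gamma_0(y_i-f_i)}{\sqrt n\,\kappa(\rho f_i)},\qquad \Psi_i=\Psi(x_i,\rho f_i).
$$

By (17), $R\zeta\sum_{i\le t}|c_i|\le C$. Lemma 3.3 gives

$$
\|\Delta_{i+1}-\Delta_i-c_i\Psi_i\|_F\le C|c_i|\zeta,\qquad \langle\Delta_i,\Delta_{i+1}-\Delta_i\rangle=c_if_i+O(|c_i|R\zeta).\tag{18}
$$

Write $X=\|\Delta_{t+1}\|_F$. Summing the first estimate and applying Lemma 3.4 shows that every test satisfies

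$$
\Big|\sum_{i\le t}c_ih(x_i,f_i)\Big|\le C\rho^{-1/2}\|h\|_*(X+1).\tag{19}
$$

Because $|y_i|\le1$, we have $(y_i-f_i)(f_i-\operatorname{clip}f_i)\le0$, and so $c_if_i\le c_i\operatorname{clip}f_i$. Moreover, $\|\operatorname{clip}\|_*\le C$, independently of $\rho$. Each step has length at most $2\gamma_0/(\rho\sqrt n)$. Expanding the squared norm and using (18) and (19), we obtain

$$
X^2\le2\sum_{i\le t}c_i\operatorname{clip}f_i+C+\frac{4\gamma_0^2}{\rho^2}\le C\rho^{-1/2}(X+1)+\frac{4\gamma_0^2}{\rho^2}.
$$

Since $\rho\le2\gamma_0$, it follows that

$$
X\le C\rho^{-1/2}+2\gamma_0/\rho\le C\sqrt{\gamma_0}/\rho\le R,
$$

provided $\gamma_*$ is a small enough absolute constant. This completes the induction and proves the first two statements.

Finally, apply (19) with $t=n$ to the test $\kappa(\rho s)h(x,s)$. Its norm is at most $K\|h\|_*$, because $\kappa$ is bounded and Lipschitz. This gives

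$$
\frac{\gamma_0}{\sqrt n}\Big|\sum_{i\le n}(y_i-f_i)h(x_i,f_i)\Big|\le K\|h\|_*,
$$

which is (5). ∎

## F Proof of Corollary 4.2

**Part 1.** Take $G=g_2(x)s-g_1(x)$. Then $G\cdot(s-f^*)=g_2\cdot(s-f^*)^2$ and $\|G\|_*\le KB$. Apply (11).

**Part 2.** Let $\epsilon=n^{-1/3}$, and let $t_B$ be the projection of $t$ onto $[-B,B]$. Define

$$
\tilde u(t)=u(t_B)+\epsilon t_B/B+(t-t_B).
$$

This is an increasing, $2$-Lipschitz bijection of $\mathbb R$. Its slope is at least $\epsilon/B$ on $[-B,B]$ and equals one elsewhere. Its inverse $v$ therefore satisfies

$$
|v(s)|\le B+2+|s|,\qquad \int_J(v')^2\le2B^2/\epsilon+|J|.
$$

For $G=4(v(s)-g(x))$, we get $|G|\le KB$ and $\|G\|_*\le KB/\sqrt\epsilon$.

Put $s_0=\tilde u(g(x))$, so that $|s_0-f^*(x)|\le\epsilon$. Since $v'\ge1/2$,

$$
G(x,s)(s-f^*)\ge2(s-s_0)^2-KB\epsilon\ge(s-f^*)^2-KB\epsilon.
$$

By (11), the excess risk is at most $KB(\epsilon+(n\epsilon)^{-1/2})\le KBn^{-1/3}$.

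**Part 3.** Put $\alpha=1-2\nu$, $\chi(s)=(\alpha-|s|)_+$ and $\psi(s)=\operatorname{clip}(s/\alpha)$. The noise condition gives $f^*g\ge\alpha|g|$, and hence $(f^*-s)\,g\,\chi(s)\ge\chi(s)^2$. Applying (9) to $g\chi$ yields

$$
\mathbb E\chi(\hat f)\le\big(\mathbb E\chi(\hat f)^2\big)^{1/2}\le K\sqrt B\,n^{-1/4}.
$$

With $\operatorname{sign}0=1$, we have $|\operatorname{sign}s-\psi(s)|=\chi(s)/\alpha$ and $s\psi(s)\ge\alpha-2\chi(s)$. Also $\|\psi\|_*\le C/\sqrt\alpha$. Applying (9) to $\psi$ gives

$$
\mathbb E[y\operatorname{sign}\hat f]\ge\alpha-\frac3\alpha\,\mathbb E\chi(\hat f)-\frac K{\sqrt{\alpha n}}.
$$

The classification error is $\frac12(1-\mathbb E[y\operatorname{sign}\hat f])$, which proves the claim.

**Part 4.** The test $h=s-\operatorname{clip}s$ satisfies $(s-y)h\ge h^2$. By (9), $\mathbb E|\hat f-\operatorname{clip}\hat f|\le Kn^{-1/4}$. Therefore $\mathbb E|\hat f-\tilde f|\le Kn^{-1/4}$.

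Assign a sign to each grid point. Given $\hat f$, the expected sign at $\tilde f$ is $\psi(\hat f)$, for a function $\psi$ with $|\psi|\le1$ and Lipschitz constant at most $Cn^{1/4}$. Apply (9) to $g\psi$ and to $\psi$, and choose the signs optimally in each case. Writing $\mathbb E_v$ for expectation given $\tilde f=v$, we obtain

$$
\sum_v\mathbb P(\tilde f=v)\Big(|\mathbb E_v[(y-v)g]|+B\,|\mathbb E_v[y-v]|\Big)\le KBn^{-1/4}.\tag{20}
$$

Let $g_v=\mathbb E_vg$. By Jensen's inequality and the Lipschitz bound,

$$
\mathbb E_v\ell(g,y)\ge\mathbb E_v\ell(g_v,y)-\mathbb E_v\big|\mathbb E_v[g\mid y]-g_v\big|.
$$

Since $y=\pm1$, the subtracted term equals $|\mathbb E_v[(y-v)(g-g_v)]|$.

The affine function $r\mapsto\ell(\pi(v),r)-\ell(g_v,r)$ is nonpositive at $r=v$, and its slope is at most $2B$ in absolute value. Combining these facts gives

$$
\mathbb E_v[\ell(\pi(v),y)-\ell(g,y)]\le|\mathbb E_v[(y-v)g]|+3B\,|\mathbb E_v[y-v]|.
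$$

Average over $v$ and use (20). ∎

## G Proof of Theorem 5.1

**Part 1.** The function $g(x)=\sqrt d\,\theta^Tx$ takes odd integer values on the cube, so $f_\theta=\operatorname{clip}\circ g$. Since $\|g\|_{\mathcal H}\le2d$, part 2 of Corollary 4.2 applies.

**Part 2, kernel methods.** We use the standard dimension argument (see Kamath et al., 2020). Let $\Pi$ be the orthogonal projection onto a space of functions on the cube of dimension at most $n$, and let $\chi_S$ be the Fourier characters. For uniform $\theta$, orthogonality gives

$$
\mathbb E_\theta\|f_\theta-\Pi f_\theta\|_{L^2}^2=\sum_S\widehat{\mathrm{Maj}}(S)^2\big(1-\|\Pi\chi_S\|_{L^2}^2\big).
$$

We have $\sum_S\|\Pi\chi_S\|^2_{L^2}\le n$, and the coefficients of majority depend only on $|S|$. For $q\le j\le3q$, we also have $\binom dj\ge\binom dq\ge2n$. Lemma A.3 therefore gives

$$
\mathbb E_\theta\|f_\theta-\Pi f_\theta\|_{L^2}^2\ge\frac12\sum_{j=q}^{3q}\mathbf W_j\ge\frac c{\sqrt q}.\tag{21}
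$$

The span used by a kernel method is independent of $\theta$. Averaging (21) over the training inputs proves the bound for such methods.

**Part 2, the centered network.** Now $\rho=0$, so the only root in Lemma 3.2 is $\tau=0$. Take $R=2n^{1/4}$. The width assumption lets us make $n\zeta$ smaller than any fixed constant.

Put $\kappa=\kappa(0)$ and $\eta=\gamma_0/\sqrt n$, and take $\gamma_*\le\min\{\kappa,1/\kappa\}$. As long as $\|\Delta_i\|_F\le R$, the estimates (18) hold and $|y_i-f_i|\le CR$. Using $2(y-f)f+(y-f)^2=y^2-f^2\le1$, we get

$$
\|\Delta_{i+1}\|_F^2-\|\Delta_i\|_F^2\le\frac{2\eta}\kappa(y_i-f_i)f_i+\eta^2(y_i-f_i)^2+C\eta R^2\zeta\le\frac{1+CR^2\zeta}{\sqrt n}.
$$

At most $n$ such increments sum to at most $R^2$. By induction, $\|\Delta_t\|_F\le R$ throughout training.

Lemma 3.3 and (18) now show that, uniformly in $x$,

$$
\hat f(x)=\sum_{i<T}c_i\langle\Psi(x_i,0),\Psi(x,0)\rangle+O(\sqrt nR\zeta).
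$$

The sum is the predictor of a kernel method. The remainder is at most $c'n^{-1/4}$, where $c'$ can be made as small as we wish.

We may replace $q$ by the least admissible integer, since this only strengthens the claim. Then $q\le n$, because $\binom dj\ge4^j$ for $j\le d/4$. By (21), the risk averaged over $\theta$ is at least

$$
\frac c{2\sqrt q}-\frac{c'^2}{\sqrt n}\ge\frac c{4\sqrt q}.\qquad∎
$$

## H Proof of Proposition 5.2

Condition on $A_T$ and put $\hat F(x,\tau)=\langle\Psi(x,\tau),\Delta_T\rangle$. By Appendix E, $\|\Delta_T\|_F\le K$, and we may assume $\zeta\le n^{-1/2}$. By Lemma 3.3, $|F-\hat F|\le K\zeta$.

First, $\hat F$ depends only weakly on $x$. Fix $\tau$. By the Hermite expansion, $k_0k_1((x,\tau),(x',\tau))$ is a power series in $x^Tx'$ whose coefficients are nonnegative and sum to at most $C$. It therefore differs from a constant by at most $C|x^Tx'|$.

Let $\Sigma$ be the covariance operator of $\Psi(x,\tau)$. Its Hilbert–Schmidt norm is the $L^2$ norm of the doubly centered kernel. Double centering is an orthogonal projection that kills constants, and $\mathbb E(x^Tx')^2=1/d$. Hence (12) gives $\|\Sigma\|_{\mathrm{HS}}\le C(d^{-1/2}+\xi)$. Writing $\bar F(\tau)=\mathbb E_x\hat F(x,\tau)$, we obtain

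$$
\mathbb E_x|\hat F(x,\tau)-\bar F(\tau)|\le K(d^{-1/4}+\zeta).\tag{22}
$$

Second, item 3 of Lemma A.4 gives

$$
\|\Psi(x,\tau)-\Psi(x,\tau')\|_F\le C(|\tau-\tau'|+\xi)^{1/2}.
$$

Since $F(\rho\hat f)=\hat f$ and $|\hat f|\le K$, it follows that

$$
|\hat F(x,\rho y)-y|\le K(|\hat f-y|^{1/2}+\zeta).
$$

Each label $s=\pm1$ has probability $1/2$. Restricting to the event $y=s$ and using (22), we get

$$
|\bar F(\rho s)-s|\le K\big(\mathbb E[\,|\hat f-y|^{1/2}\mid A_T]+d^{-1/4}+\zeta\big).
$$

Apply (22) once more at $\tau=\pm\rho$ and average over $A_T$. This yields

$$
\mathbb E|\Lambda-1|\le K\Big(\big(\mathbb E(\hat f-y)^2\big)^{1/4}+d^{-1/4}+n^{-1/2}\Big).
$$

Part 1 of Theorem 5.1 completes the proof. ∎
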